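\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Term-by-term comparison of confidence-gain rates in tests of local realism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Evidence against local realism can be measured by the rate at which a
$p$-value decreases with the number of trials. For independent and
identically distributed trials that violate a Bell inequality with a
bounded Bell function, Zhang, Glancy, and Knill compared the rates of two
protocols. The rate they give for their simplified prediction-based-ratio
protocol is at least that of the martingale-based protocol, with equality
exactly when the Bell function takes only its two extreme values with
probability one. Here we obtain both conclusions by comparing the
coefficients of two power series. The comparison uses only $z^k\leq z$ on
the unit interval, and it also bounds the gap between the rates. We include
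a short proof that the adaptive protocol attains its stated rate provided
that none of its factors vanishes. This proviso is necessary, and a small
adjustment of the protocol guarantees it.
\end{abstract}

\maketitle

\section{Introduction}
\label{sect:introduction}

Local realism (LR) restricts the correlations between distant measurements,
and Bell inequalities express these restrictions~\cite{Bell}. A finite
experiment can show a violation by chance, so its outcome is best reported
as a $p$-value that is valid even for local realistic models with memory.
In a stable experiment with a true violation, a good $p$-value decreases
exponentially in the number of trials. The exponent, called the
confidence-gain rate, determines how long the experiment has to run.

We consider two protocols that turn a bounded Bell function into a
$p$-value. The martingale-based protocol~\cite{Gill} applies a tail
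bound~\cite{Hoeffding,McDiarmid} to the sample mean. The simplified
prediction-based-ratio (PBR) protocol of Zhang, Glancy, and
Knill~\cite{ZGK}, which developed from Ref.~\cite{Zhang2011}, multiplies
factors fitted to earlier trials. The main theorem of Ref.~\cite{ZGK} says
that the second protocol's rate is never below the first's, and it
identifies when the two agree.

Several proofs of this comparison are available. Ref.~\cite{ZGK} writes the
martingale rate as an integral, applies Jensen's inequality to the
integrand, and rearranges the outcome into a PBR with a particular weight.
Strict concavity is then used for the equality condition, whose ``if''
direction also needs this weight to be optimal. Orabona and
Jun~\cite{Orabona} give a similar argument for sample averages in their
Proposition~1, including the ``if'' direction. These are the shortest
proofs known to us. Earlier, Honda and Takemura~\cite{Honda} minimized the
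same PBR rate, in the setting of bandit problems, over distributions with
prescribed moments. Their Theorems~3 and~4, proved with Tchebycheff systems
and a minimax theorem, contain the comparison as the case of one moment.
The view of the martingale rate as a one-moment version of the PBR rate is
theirs. Moments are also used to bound products of such factors in
Ref.~\cite{Ryu}.

Here we choose a parameter in which this view becomes the proof. Each rate
is the supremum of a power series, and the two series differ only in that
one has $\langle z^k\rangle$ where the other has $\langle z\rangle$, for a
variable $z$ in $[0,1]$. This has three advantages. First, the comparison
needs no convexity argument and no rearrangement of one protocol's formula
into the other's. Second, the inequality and both directions of the
equality condition are read off together from $z^k\leq z$. Third, the
quadratic term gives an explicit bound on the gap. The earlier proofs are
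already short, so the saving is in the ingredients more than in the number
of lines. Summing our series recovers their concavity inequality, and we
still use the one-variable maximization behind Hoeffding's formula.

The whole comparison is proved in App.~\ref{sect:proof}. The other
appendices are independent of its conclusion and make the paper
self-contained. In particular, they supply the step from the adaptive
protocol to its rate formula, which Ref.~\cite{ZGK} justifies only by the
convergence of empirical frequencies. They also show that the original
statement needs two qualifications: the equality condition requires a
strict violation, and the protocol must avoid factors equal to zero.

\section{Preliminaries}
\label{sect:preliminaries}

Let $x$ denote the settings and outcomes of one trial. We fix a Bell
function $I$ with $b\leq I(x)\leq a$ and a bound $B$ with $b<B<a$.
According to LR, the expectation of $I$ at each trial, given the past, is
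at most $B$. It is convenient to measure how far $I$ falls short of its
upper limit, so we define
\begin{equation}
z(x)=\frac{a-I(x)}{a-b},\qquad \zeta=\frac{a-B}{a-b}.
\end{equation}
Then $0\leq z\leq1$ and $0<\zeta<1$, and $I\in\{a,b\}$ is equivalent to
$z\in\{0,1\}$.

When discussing rates, we take the results $x_1,x_2,\ldots$ to be
independent with a common distribution $q$, which need not be discrete.
Angle brackets denote expectations with respect to $q$. We write
$I_q=\langle I\rangle$ and $\mu=\langle z\rangle$, so that a violation
$I_q>B$ means $\mu<\zeta$. A protocol that returns $p_N$ after $N$ trials
has the confidence-gain rate
\begin{equation}
G=-\lim_{N\to\infty}\frac{1}{N}\ln p_N . \label{eq:rate}
\end{equation}
We use natural logarithms with $\ln0=-\infty$ and $0\ln0=0$. Division by
$\ln2$ converts our rates to bits.

\section{The two protocols}
\label{sect:protocols}

\subsection{Martingale-based protocol}

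For $0\leq u\leq\zeta$, let
\begin{equation}
D(u)=u\ln\frac{u}{\zeta}+(1-u)\ln\frac{1-u}{1-\zeta},
\end{equation}
and let $D(u)=0$ for $u>\zeta$. In the form used in Ref.~\cite{ZGK}, the
protocol returns $p_N=e^{-ND(\hat z)}$, where
$\hat z=\frac1N\sum_{n=1}^N z(x_n)$. Since $D$ is continuous, the strong
law of large numbers shows that its rate is almost surely
\begin{equation}
G_{\text{mart}}=D(\mu). \label{eq:gmart}
\end{equation}

\subsection{Simplified PBR protocol}

This protocol mixes the constant function $1$ with the standardized Bell
function $r=(I-b)/(B-b)=(1-z)/(1-\zeta)$. The available factors are
\begin{equation}
F_\omega=1-\omega+\omega r,\qquad 0\leq\omega\leq1 .
\end{equation}
A weight $\omega_n$ is selected before trial $n$, and the protocol returns
$p_N=\min(1/T_N,1)$, where $T_N=\prod_{n=1}^N F_{\omega_n}(x_n)$. The
weight prescribed in Ref.~\cite{ZGK} is a maximizer $\hat\omega_n$ of
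\begin{equation}
g_n(\omega)=\frac{1}{n-1}\sum_{j=1}^{n-1}\ln F_\omega(x_j),
\end{equation}
with $\hat\omega_1=0$. The rate given there is
\begin{equation}
G_{\text{sPBR}}=\sup_{0\leq\omega\leq1}g(\omega),\qquad
g(\omega)=\langle\ln F_\omega\rangle . \label{eq:gspbr}
\end{equation}

In App.~\ref{sect:attainment} we justify this formula in the following
form. Suppose that $\omega_n-\hat\omega_n\to0$ almost surely. Then, with
probability one, either some factor $F_{\omega_n}(x_n)$ is zero, or the
limit in Eq.~\eqref{eq:rate} exists and equals $G_{\text{sPBR}}$. A zero
factor requires both $\omega_n=1$ and $I(x_n)=b$. It is therefore excluded
if $I=b$ has probability zero, and it is excluded for every $q$ by the
choice
\begin{equation}
\omega_n=(1-1/n)\,\hat\omega_n . \label{eq:safe}
\end{equation}
The validity of both protocols' $p$-values is verified in
App.~\ref{sect:validity}.

\section{Protocol comparison}
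\label{sect:comparison}

The theorem of Ref.~\cite{ZGK} concerns the rates in
Eqs.~\eqref{eq:gmart} and~\eqref{eq:gspbr}.

\medskip
\noindent\emph{Theorem. For every distribution $q$,
$G_{\mathrm{mart}}\leq G_{\mathrm{sPBR}}$. If $I_q>B$, equality holds if
and only if $I\in\{a,b\}$ with probability one. If $I_q\leq B$, both rates
are zero.}
\medskip

The reason is that, for $I_q>B$,
\begin{align}
G_{\text{sPBR}}&=\sup_{0\leq s<1}\sum_{k=1}^\infty\frac{s^k}{k}
 \left(\zeta^k-\langle z^k\rangle\right), \label{eq:series_pbr}\\
G_{\text{mart}}&=\sup_{0\leq s<1}\sum_{k=1}^\infty\frac{s^k}{k}
 \left(\zeta^k-\langle z\rangle\right). \label{eq:series_mart}
\end{align}
Thus the martingale-based protocol replaces each moment of $z$ by the
first, which is the largest. The replacement costs nothing precisely when
$z$ is $0$ or $1$ almost surely. App.~\ref{sect:proof} derives the two
formulas and proves the theorem. It also shows that, for $I_q>B$,
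\begin{equation}
G_{\text{sPBR}}-G_{\text{mart}}\geq
\frac{(I_q-B)^2\,\langle(a-I)(I-b)\rangle}{2(a-B)^2(I_q-b)^2}.
\label{eq:gap}
\end{equation}
This bound comes from a single term and is not sharp in general. The
optimal bound in terms of two moments is given by Theorem~4 of
Ref.~\cite{Honda}.

\section{Extensions}
\label{sect:extensions}

Our arguments use only the bounds on $I$ and on its conditional
expectation. They therefore hold for any bounded linear witness, including
witnesses of entanglement or dimension. Admitting further standardized Bell
functions enlarges the set of factors in Eq.~\eqref{eq:gspbr}, so the
inequality of the theorem and the bound~\eqref{eq:gap} persist for the
enlarged supremum. Our equality condition and our proof of attainment
concern the pair $\{1,r\}$, which is the setting of the theorem in
Ref.~\cite{ZGK}.

\appendix*
\section{}

\subsection{Proof of the comparison theorem}
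\label{sect:proof}

If $I_q\leq B$, then $D(\mu)=0$. Also
$g(\omega)\leq\langle F_\omega-1\rangle\leq0=g(0)$, so both rates vanish.
From now on, let $\mu<\zeta$.

The substitution $\omega=s(1-\zeta)/(1-s\zeta)$ maps $[0,1)$ onto itself
and gives
\begin{equation}
F_\omega=\frac{1-sz}{1-s\zeta}. \label{eq:factor}
\end{equation}
Omitting $\omega=1$ does not change the supremum of $g$, because
$F_\omega\geq\omega F_1$. We expand the logarithm of
Eq.~\eqref{eq:factor} using $-\ln(1-t)=\sum_{k\geq1}t^k/k$. The series
converges uniformly in $z$, so taking expectations yields
Eq.~\eqref{eq:series_pbr}.

The series in Eq.~\eqref{eq:series_mart} sums to
\begin{equation}
h_\mu(s)=\mu\ln(1-s)-\ln(1-s\zeta).
\end{equation}
Its derivative has the sign of $s_0-s$, where
\begin{equation}
s_0=\frac{\zeta-\mu}{\zeta(1-\mu)}\in(0,1].
\end{equation}
From $1-s_0\zeta=(1-\zeta)/(1-\mu)$ and $1-s_0=(\mu/\zeta)(1-s_0\zeta)$ we
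find $h_\mu(s_0)=D(\mu)$, which proves Eq.~\eqref{eq:series_mart}. (The
value $s_0=1$ occurs only for $\mu=0$, where $h_0(1)$ is read as a limit.)

We now compare the series. If $z\in\{0,1\}$ almost surely, they are
identical, and so the rates are equal. Otherwise $\langle z-z^2\rangle>0$,
so $\mu>0$ and $s_0<1$. Evaluating both series at $s_0$ and using
$z^k\leq z$ gives
\begin{align}
G_{\text{sPBR}}-G_{\text{mart}}
&\geq\sum_{k=2}^\infty\frac{s_0^k}{k}\langle z-z^k\rangle\notag\\
&\geq\frac{s_0^2}{2}\langle z-z^2\rangle>0 .
\end{align}
This proves the theorem. Expressed in terms of $I$, the last line is the
bound~\eqref{eq:gap}.

\subsection{The simplified PBR protocol's gain rate}
\label{sect:attainment}

Here we prove the claim made after Eq.~\eqref{eq:gspbr}. Results of this
kind are known. Morvai~\cite{Morvai} showed that a slightly modified
empirical log-optimal portfolio attains the optimal growth rate, and
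Eq.~\eqref{eq:safe} is a modification in that spirit. See also Chapter~7 of
Ref.~\cite{Ramdas}. We give a direct proof, whose first half is the
standard argument for maximizers of concave random functions~\cite{Hjort}.

If $r=1$ almost surely, all factors are $1$ and the claim is immediate, so
assume otherwise. All $F_\omega$ are bounded by $c=1/(1-\zeta)$. By Fatou's
lemma, $g$ is upper semicontinuous and hence has a maximizer $\omega_*$.
Write $F_*=F_{\omega_*}$. Since $g(\omega_*)\geq g(0)=0$, the function
$\ln F_*$ is integrable. The maximizer is unique, because strict concavity
of the logarithm would make the midpoint of two maximizers better than
either.

For $\epsilon=1/2,1/3,\ldots$, consider the interval
\begin{equation}
J_\epsilon=\{(1-\epsilon)\omega_*+\epsilon v:\ 0\leq v\leq1\}.
\end{equation}
It has length $\epsilon$ and is a neighborhood of $\omega_*$ relative to
$[0,1]$, even if $\omega_*$ is $0$ or $1$. We use the strong law of large
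numbers only countably often below, so all statements hold together with
probability one.

Each endpoint $w\neq\omega_*$ of $J_\epsilon$ is less than $1$, so
$\ln F_w$ is bounded. As $g(w)<g(\omega_*)$, the strong law gives
$g_n(w)<g_n(\omega_*)$ for all large $n$. If $\hat\omega_n$ were outside
$J_\epsilon$, such an endpoint would lie between $\omega_*$ and
$\hat\omega_n$, and concavity of $g_n$ would give
$g_n(w)\geq g_n(\omega_*)$. Hence $\hat\omega_n\to\omega_*$, and therefore
$\omega_n\to\omega_*$.

It follows that $\omega_n\in J_\epsilon$ for all large $n$. Because
$F_\omega$ is affine in $\omega$ and $0\leq F_v\leq c$, for these $n$ we
have
\begin{equation}
(1-\epsilon)F_*\leq F_{\omega_n}\leq F_*+\epsilon c .
\end{equation}
If no factor is zero, the finitely many earlier factors do not affect the
limit points of $\frac1N\ln T_N$. By the strong law, these limit points lie
between $G_{\text{sPBR}}+\ln(1-\epsilon)$ and
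$\langle\ln(F_*+\epsilon c)\rangle$. Both bounds tend to $G_{\text{sPBR}}$
as $\epsilon\to0$, the second by monotone convergence. Since
$G_{\text{sPBR}}\geq0$, the quantity
$-\frac1N\ln p_N=\max(\frac1N\ln T_N,0)$ has the same limit.

\subsection{Necessity of the two qualifications}
\label{sect:boundary}

The proof in Ref.~\cite{ZGK} allows $I_q=B$. In that case both rates are
zero whatever values $I$ takes. For instance, $I$ may equal $B$ almost
surely. The ``only if'' part of the equality condition thus requires
$I_q>B$.

To see that zero factors matter, take the Clauser-Horne-Shimony-Holt Bell
function with uniform settings, for which $I=\pm4$, $B=2$, and
$r\in\{0,4/3\}$. Suppose that both values have positive probability and
that $\omega_n=\hat\omega_n$ at every trial. If $I(x_1)=4$, the weight is
$1$ from the second trial up to and including the first trial with $I=-4$.
That trial contributes a zero factor, and $p_N=1$ from then on. At the
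maximal quantum violation, this happens with probability
$\cos^2(\pi/8)\approx0.85$, although $G_{\text{mart}}>0$. Updating in long
blocks, as in the simulations of Ref.~\cite{ZGK}, makes such an event
unlikely in this example. Eq.~\eqref{eq:safe} makes it impossible and
leaves the rate unchanged.

\subsection{Validity of the $p$-values}
\label{sect:validity}

We recall the standard arguments~\cite{Zhang2011,Hoeffding}, which do not
assume independence. According to LR, the conditional expectation of $r$
given the past is at most $1$. The same holds for $F_{\omega_n}$, since
$\omega_n$ is determined by the past. By induction $T_N$ has expectation at
most $1$, and Markov's inequality gives
$\text{Prob}_{\text{LR}}(T_N\geq t)\leq1/t$ for $t>0$. This validates the
PBR $p$-value for any rule that selects weights from past results.

For the martingale-based protocol, summing $s^kz^k/k\leq s^kz/k$ over $k$
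gives $\ln(1-sz)\geq z\ln(1-s)$ for $0\leq s<1$. This is the chord
inequality that underlies Refs.~\cite{Hoeffding,ZGK,Orabona}; see
Ref.~\cite{Clerico} for a general account of domination by linear factors.
Fix $0\leq u<\zeta$ and use the factor~\eqref{eq:factor} with the same $s$
at every trial. Then $\hat z\leq u$ implies $T_N\geq e^{Nh_u(s)}$, and so
\begin{equation}
\text{Prob}_{\text{LR}}(\hat z\leq u)\leq
\inf_{0\leq s<1}e^{-Nh_u(s)}=e^{-ND(u)},
\end{equation}
by the maximization in App.~\ref{sect:proof}. For $u\geq\zeta$ the bound
$e^{-ND(u)}=1$ is trivial.

\end{document}
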